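\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{natbib}

\title{\textbf{Optimal Fairness from Anchored Approval Ballots}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\theoremstyle{definition}
\newtheorem{teo}{Theorem}
\newtheorem{propi}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{myex}{Example}
\newenvironment{exa}{\begin{myex}}{\hfill$\vartriangle$\end{myex}}
\newcommand{\p}{\boldsymbol{p}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ACC}{\mathit{ACC}}
\newcommand{\PF}{\mathrm{PF}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\maketitle

\begin{abstract}
An anchored voter sees $m$ alternatives one by one and approves those that are acceptable and better than everything she has seen before. It is known that, with such voters, every non-constant approval-based rule depends on the presentation order. We ask which orders should be used, and study a simple answer: draw each order at random, in proportion to the approvals collected so far.

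When voters are sampled repeatedly from a fixed profile, the approval rates converge almost surely to a vector determined by the intrinsic preferences alone. A fully informed planner cannot move this limit by choosing the initial scores, or by overriding a vanishing fraction of the orders before they are drawn. We evaluate the resulting lottery by its proportional fairness, for utilities that respect the rankings and vanish on unacceptable alternatives. On every profile, it is within a factor $4/e$ of the best lottery that can be computed from the complete preferences. In the worst case it is \emph{exactly} optimal, for every $m$ and on every domain closed under removing or duplicating voters and deleting alternatives. The optimal guarantee on the full domain, previously known up to a constant factor, is $\ln m+\ln\ln m+O(1)$. Without planner interventions, a variant in which each voter votes once attains these guarantees up to a factor $1+\varepsilon$, with probability $1-\varepsilon$, in every electorate of at least $C(\varepsilon)\,m\ln m$ voters.
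\end{abstract}

\section{Introduction}

People judge an option against the ones they have just seen \citep{tversky1974,radbruch2025}. \citet{FT2026a} bring this \emph{anchoring bias} into approval voting. In their model, a voter approves an alternative when it is acceptable and beats all the alternatives presented before it. They prove that only constant rules are \emph{anchor-proof}, that is, independent of the presentation orders. Some orders must nevertheless be used in any election. This leaves a design problem: how should the orders be chosen, and how much does the group lose because its members are anchored? Example~\ref{ex:districts} shows what is at stake.

\begin{exa}\label{ex:districts}
A town has ten districts of equal size. The residents of each district share a ranking of nineteen local projects, followed by a town-wide project $x$. They find nothing else acceptable. A planner who shows everyone $x$ first gives it the approval of the whole town. A planner who shows it last gives it no approval at all.

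Shuffling the projects uniformly removes the planner's influence, but the result is poor. A voter approves her $k^{\text{th}}$ choice with probability $1/k$. So the only project that everyone accepts is approved by $5\%$ of the voters, and loses to the favorite project of every district.

Now draw each order at random, giving every project a weight equal to its current approval score. We will see that the approval rate of $x$ then tends to $90\%$, that of each district's favorite to $10\%$, and all other rates to zero. This happens whatever the initial scores are.
\end{exa}

We call the last procedure \emph{proportional presentation}. One might expect it to make matters worse, since it adds a rich-get-richer effect to a cognitive bias. In fact the two work together. An alternative gains approvals quickly, relative to its score, when many voters see little weight on the alternatives that they like at least as much. These are the voters who would be treated unfairly if a budget were divided according to the scores. The feedback therefore directs weight to the strongest fairness complaint.

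\paragraph{Our Contribution.}
We read normalized approval scores as a lottery, or as a division of a budget, and evaluate it by \emph{proportional fairness} \citep{EKPS2024}. The benchmark is a rule that observes all intrinsic rankings and thresholds. Utilities are unobserved; they respect the rankings and vanish on unacceptable alternatives.

First, we show that proportional presentation restores anchor-proofness in the limit. Every profile has a unique \emph{anchoring equilibrium} (Theorem~\ref{thm:eq}). When voters are sampled repeatedly, the approval rates converge to it almost surely. This remains true if a fully informed planner chooses the initial scores and overrides a vanishing fraction of the orders before they are drawn (Theorem~\ref{thm:conv}).

Second, we show that in this limit anchoring has no worst-case cost. On every profile, the fairness factor of the limit lottery equals the long-run average number of approvals per ballot, and it is at most $4/e<1.48$ times the benchmark (Theorem~\ref{thm:instance}). Its worst case \emph{equals} the worst case of the benchmark on every domain closed under removing or duplicating voters and deleting alternatives (Theorem~\ref{thm:exact}). One procedure without parameters is thus minimax optimal for all profiles, for single-peaked profiles, for voters who accept at most $k$ alternatives, and so on. The proof also lets us determine the optimal guarantee for ranked ballots up to an additive constant: it is $\ln m+\ln\ln m+O(1)$ (Theorem~\ref{thm:value}).

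Third, we examine variations. If the scores are raised to any power other than~$1$, either fairness or independence of the initial scores fails on some profiles (Proposition~\ref{prop:power}). If every voter may vote only once and the planner does not intervene, a discounted variant comes within a factor $1+\varepsilon$ of the limit guarantee, with probability $1-\varepsilon$, once there are $C(\varepsilon)\,m\ln m$ voters (Theorem~\ref{thm:finite}).

\paragraph{Related Literature.}
The anchoring model is that of \citet{FT2026a}. Among directions for future work, they mention random orders that tend to place superior alternatives early. We follow this suggestion and let the ballots determine which alternatives these are. \citet{FT2026b} show that when voters also rank what they approve, the anchor-proof rules are the tops-only ones. Both papers require invariance under \emph{all} orders. Our requirement is weaker, so there is no conflict with their results.

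\citet{EKPS2024} introduce the worst-case proportional fairness of rules with ranked ballots. They show that the best guarantee is $\Theta(\log m)$, using the minimax theorem for the upper bound, and they compute near-optimal lotteries from the full profile by convex optimization. We use their formula for the fairness factor (Lemma~\ref{lem:pf}), and the logarithmic estimate in the upper bound of Theorem~\ref{thm:value} is in the spirit of theirs. They also prove that the harmonic rule of \citet{boutilier2015} has factor $\Theta(\sqrt{m\log m})$. For voters who accept everything, that rule is a mixture of the uniform lottery and the limit obtained from uniform shuffling. Our equilibrium is related to other fixed-point notions for ordinal preferences, notably stable lotteries \citep{cheng2020} and ordinal Lindahl equilibria \citep{song2026}.

Urn processes driven by pairwise comparisons can find maximal lotteries \citep{laslier2017,brandl2024}. Our process has different feedback and a different limit, but we borrow the logarithmic Lyapunov function used in these papers. Lemma~\ref{lem:mono} says that anchored ballots define a stable game in the sense of \citet{hofbauer2009}. Finally, popularity feedback is known to make markets unpredictable \citep{salganik2006}. \citet{maldonado2018} show that in a logit market the exponent of the popularity signal separates convergence from lock-in. Proposition~\ref{prop:power} makes the analogous comparison for anchored voters.

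\paragraph{Roadmap.}
Section~\ref{sec:model} sets up the model. Section~\ref{sec:limit} proves convergence, and Section~\ref{sec:fair} proves that the limit is optimally fair. Section~\ref{sec:finite} treats elections with one ballot per voter. Section~\ref{sec:conc} discusses open questions.

\section{Model}\label{sec:model}

There are $n$ voters, forming a set $N$, and $m>2$ alternatives, forming a set $X$. The \emph{preference} of voter $i$ consists of a ranking $p_i=(p_i^1,\dots,p_i^m)$, best first, and a threshold $t_i\geq1$. Her \emph{acceptable} alternatives are $\ACC(p_i)=\{p_i^1,\dots,p_i^{t_i}\}$. A profile $\p$ lists the preferences of all voters, and it is \emph{tolerant} if $t_i=m$ for all $i$. Let $U_i(x)$ be the set containing $x$ and all alternatives that $i$ ranks above $x$.

For a vector $w\in\mathbb{R}^X_{\geq0}$ and $Y\subseteq X$, we write $w(Y)=\sum_{x\in Y}w(x)$ and $|w|=w(X)$. A \emph{lottery} is such a vector with $|w|=1$. We call $w$ \emph{covering} if $w(p_i^1)>0$ for every voter $i$. We write $\ip{\cdot}{\cdot}$ for the inner product, $\|\cdot\|$ for the Euclidean norm, and $\one$ for the all-ones vector.

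\subsection{Anchoring Mechanism}

Under a presentation order $\sigma_i$, voter $i$ casts the ballot
\[
A_{p_i,\sigma_i}=\{x\in\ACC(p_i)\mid x\text{ is the first member of }U_i(x)\text{ in }\sigma_i\}.
\]
This is the mechanism of \citet{FT2026a}. The ballot always contains $p_i^1$.

For a positive vector $w$, a \emph{$w$-order} is obtained by drawing the alternatives without replacement, with probabilities proportional to $w$ \citep{luce1959,plackett1975}. In a $w$-order, the first member of a set $Y$ is $x\in Y$ with probability $w(x)/w(Y)$. Define, with $1/0=\infty$,
\[
f_{i,x}(w)=\begin{cases}1/w(U_i(x))&\text{if }x\in\ACC(p_i),\\0&\text{otherwise,}\end{cases}
\qquad g_x(w)=\frac1n\sum_{i\in N}f_{i,x}(w).
\]
We collect these numbers in vectors $f_i(w)$ and $g(w)$. Under a $w$-order,
\begin{equation}\label{eq:prob}
\Pr[\,i\text{ approves }x\,]=w(x)f_{i,x}(w).
\end{equation}
The functions $f_{i,x}$ and $g_x$ are convex, non-increasing, and homogeneous of degree $-1$. They are finite and continuous at covering vectors.

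\subsection{Proportional Presentation}

\begin{defn}\label{def:proc}
\textbf{Proportional presentation} starts from a positive \emph{seed} $s^0\in\mathbb{R}^X_{>0}$. In round $r+1$, a voter is drawn uniformly from $N$, independently of the past, and is shown an $s^r$-order. The scores then become $s^{r+1}=s^r+a^{r+1}$, where $a^{r+1}$ is the indicator vector of her ballot.
\end{defn}

We may think of $N$ as the set of equally frequent types in a large population. We also allow for a planner who knows the profile. She chooses the seed. In every round, after observing the history and the current voter but before the order is drawn, she may \emph{intervene} and impose any order instead. Her strategy may be randomized.

\subsection{Proportional Fairness}

A utility function $u_i:X\to\mathbb{R}_{\geq0}$ is \emph{consistent} with $p_i$ if it is non-increasing along the ranking, positive at $p_i^1$, and zero outside $\ACC(p_i)$. It extends linearly to lotteries.

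\begin{defn}
The \textbf{fairness factor} of a covering lottery $q$ is
\[
\PF(q,\p)=\sup_{u}\ \max_{q'}\ \frac1n\sum_{i\in N}\frac{u_i(q')}{u_i(q)},
\]
where $u$ ranges over consistent utilities and $q'$ over lotteries. Other lotteries have factor $\infty$. We put $\OPT(\p)=\min_q\PF(q,\p)$.
\end{defn}

On tolerant profiles this is the measure of \citet{EKPS2024}. As they explain, a factor $\alpha$ implies an $\alpha$-approximation of the optimal Nash welfare and of the core, for all consistent utilities at once. No rule can do better than $\OPT(\p)$, even if it observes $\p$ completely.

\begin{lemma}\label{lem:pf}
For every nonzero $w\geq0$, we have $\PF(w/|w|,\p)=|w|\max_xg_x(w)$. Hence $\OPT(\p)=\min\{|v|: v\geq0,\ g(v)\leq\one\}$.
\end{lemma}

\begin{proof}
By homogeneity, we may take $w=q$ to be a lottery. If it is not covering, both sides are infinite. Otherwise, the maximum over $q'$ is attained at a single alternative $x$. Since $u_i(q)\geq u_i(x)\,q(U_i(x))$, we have $u_i(x)/u_i(q)\leq f_{i,x}(q)$. Equality holds when $u_i$ is the indicator of $U_i(x)\cap\ACC(p_i)$.
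\end{proof}

So the same function $g$ governs the approval probabilities in~\eqref{eq:prob} and the fairness factor. All our results build on this coincidence.

\section{Anchor-proofness in the Limit}\label{sec:limit}

If the approval rates settle at a vector $z$, then~\eqref{eq:prob} suggests that $z(x)=z(x)g_x(z)$ for all $x$. Moreover, an alternative with rate zero should not be able to grow. This motivates the next definition.

\begin{defn}
A vector $z\geq0$ is an \textbf{anchoring equilibrium} of $\p$ if $g_x(z)\leq1$ for all $x\in X$, with equality whenever $z(x)>0$.
\end{defn}

\subsection{Existence of a Unique Equilibrium}

When a voter $i$ is fixed, we abbreviate $w_k=w(p_i^k)$ and $W_k=w_1+\dots+w_k$, and similarly for other vectors. Sums over $k$ then run from $1$ to $t_i$.

\begin{lemma}\label{lem:mono}
For all covering vectors $w,z$ and every voter $i$,
\[
\ip{w-z}{f_i(w)-f_i(z)}\leq-\frac{1}{2|w|}\sum_{x\in X}(w(x)-z(x))^2f_{i,x}(z)\leq 0.
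\]
\end{lemma}

\begin{proof}
Let $d_k=w_k-z_k$, $\Delta_k=W_k-Z_k$, $\Delta_0=0$, and $c_k=1/(W_kZ_k)$. The left-hand side equals
\[
-\sum_kc_kd_k\Delta_k=-\frac12\sum_kc_kd_k^2-\frac12\sum_kc_k(\Delta_k^2-\Delta_{k-1}^2).
\]
The $c_k$ are positive and non-increasing, so the last sum is non-negative by summation by parts. It remains to use $c_k\geq1/(|w|Z_k)$.
\end{proof}

\begin{teo}\label{thm:eq}
Every profile has exactly one anchoring equilibrium $z^*$. Moreover, every covering vector $w$ satisfies
\begin{equation}\label{eq:drift}
\ip{w-z^*}{g(w)-\one}\leq-\frac{\|w-z^*\|^2}{2|w|}.
\end{equation}
\end{teo}

\begin{proof}
Let $\pi(x)$ be the fraction of voters who rank $x$ first. The function $g$ is continuous on the box $\prod_x[\pi(x),1]$. By Brouwer's theorem, some $z^*$ in the box equals the projection of $z^*+g(z^*)-\one$ onto the box. If $g_x(z^*)>1$, then $z^*(x)=1$, which gives $g_x(z^*)\leq1$, a contradiction. If $g_x(z^*)<1$, then $z^*(x)=\pi(x)$. This number must be zero, as otherwise $g_x(z^*)\geq\pi(x)/z^*(x)=1$. So $z^*$ is an equilibrium.

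Averaging Lemma~\ref{lem:mono} over the voters gives
\[
\ip{w-z^*}{g(w)-g(z^*)}\leq-\frac1{2|w|}\sum_x(w(x)-z^*(x))^2g_x(z^*).
\]
Since $g_x(z^*)<1$ only if $z^*(x)=0$, and since $w(x)\leq|w|$, we also have
\[
\ip{w-z^*}{g(z^*)-\one}\leq-\frac1{2|w|}\sum_x(w(x)-z^*(x))^2(1-g_x(z^*)).
\]
The sum of these inequalities is~\eqref{eq:drift}. Finally, let $w$ be any equilibrium. It is covering because $g(w)$ is finite. The left-hand side of~\eqref{eq:drift} then equals $\ip{z^*}{\one-g(w)}\geq0$, so $w=z^*$.
\end{proof}

We write $\lambda(\p)=|z^*|$ and $q^*=z^*/\lambda(\p)$. In Example~\ref{ex:districts}, the vector with $0.9$ on $x$, $0.1$ on each district's favorite, and $0$ elsewhere satisfies $g=\one$. It is therefore the equilibrium. Note also that $q^*$ gives probability zero to Pareto dominated alternatives: if everyone ranked $y$ above $x$ and $z^*(x)>0$, we would have $g_y(z^*)>g_x(z^*)=1$.

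\subsection{Convergence under a Strategic Planner}

A planner who controls every order can still dictate the score of $x$ in Example~\ref{ex:districts}. Theorem~\ref{thm:conv} shows that a head start of any size, together with any sublinear number of interventions, has no lasting effect.

\begin{teo}\label{thm:conv}
Fix a profile, a seed, and a strategy of the planner. Almost surely, if the number of interventions in the first $r$ rounds is $o(r)$, then $s^r/r\to z^*$.
\end{teo}

\begin{proof}
Let $z^r=s^r/r$ for $r\geq1$, and let $\mathcal F_r$ be the history after round $r$. For positive $z$, define
\[
D(z)=\sum_x\Bigl(z(x)-z^*(x)-z^*(x)\ln\frac{z(x)}{z^*(x)}\Bigr),
\]
where the logarithmic term is omitted if $z^*(x)=0$. Then $D\geq0$, and $D(z)\to0$ if and only if $z\to z^*$.

\textbf{Step 1: the noise is summable.} Each approval raises a score by one. Hence, on every path,
\begin{equation}\label{eq:square}
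\sum_r\frac{a^{r+1}(x)}{s^r(x)^2}\leq\sum_{j\geq0}\frac1{(s^0(x)+j)^2}<\infty.
\end{equation}
As $|z^r|\leq m+|s^0|$, we have
\begin{align*}
|z^{r+1}|-|z^r|&=\frac{|a^{r+1}|-|z^r|}{r}+O(r^{-2}),\\
\ln z^{r+1}(x)-\ln z^r(x)&=\frac{a^{r+1}(x)}{s^r(x)}-\frac1r+O\Bigl(\frac{a^{r+1}(x)}{s^r(x)^2}+r^{-2}\Bigr).
\end{align*}
Therefore, up to absolutely summable errors, $D(z^{r+1})-D(z^r)$ equals
\[
\xi_{r+1}-\frac{\ip{z^r-z^*}{\one}}{r},\qquad\text{where}\quad
\xi_{r+1}=\sum_xa^{r+1}(x)\Bigl(\frac1r-\frac{z^*(x)}{s^r(x)}\Bigr).
\]
By~\eqref{eq:square}, $\sum_r\xi_{r+1}^2$ is bounded by a constant. The martingale with increments $\xi_{r+1}-\E[\xi_{r+1}\mid\mathcal F_r]$ is thus bounded in $L^2$, and converges almost surely.

\textbf{Step 2: the drift.} Suppose that voter $i$ is drawn in round $r+1$. If the planner does not intervene, then by~\eqref{eq:prob} the conditional mean of $r\xi_{r+1}$ is $\ip{z^r-z^*}{f_i(z^r)}$. This number is at least $-m/z^r(p_i^1)$, because $|z^*|\leq m$. If she intervenes, then $r\xi_{r+1}\leq m$. Let $\iota_r$ be the probability of an intervention in round $r+1$ given $\mathcal F_r$. We obtain
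\[
r\,\E[\xi_{r+1}\mid\mathcal F_r]\leq\ip{z^r-z^*}{g(z^r)}+\iota_r\Bigl(m+\frac{m}{\min_iz^r(p_i^1)}\Bigr).
\]
A voter approves her favorite under every order. So almost surely, for all large $r$, we have $\min_iz^r(p_i^1)\geq1/(2n)$ and $|z^r|\leq2m$. Put $K=m+2mn$. By~\eqref{eq:drift} and Step~1, for all large $r$,
\begin{equation}\label{eq:lyap}
D(z^{r+1})-D(z^r)\leq\frac1r\Bigl(K\iota_r-\frac{\|z^r-z^*\|^2}{4m}\Bigr)+e_r,
\end{equation}
where the series $\sum_re_r$ converges almost surely.

\textbf{Step 3: convergence.} By the strong law for martingales with bounded increments, the number of interventions in the first $r$ rounds almost surely differs from $\sum_{j\leq r}\iota_j$ by $o(r)$. Fix a path on which all the above holds and $\sum_{j\leq r}\iota_j=o(r)$.

Let $\delta>0$. Choose $c>0$ such that $D(z)>\delta$ implies $\|z-z^*\|^2\geq4mc$, and choose $\theta>0$ with $K\theta\leq\min(c/2,\delta)$. Take $r_0$ so large that~\eqref{eq:lyap} and $\sum_{j\leq r}\iota_j\leq\theta r$ hold for all $r\geq r_0$, and that $\sum_{r=u}^{v-1}e_r\leq\delta$ whenever $r_0\leq u<v$. For such $u$ and $v$, summation by parts gives
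\[
\sum_{r=u}^{v-1}\frac{\iota_r}{r}\leq\theta+\theta\sum_{r=u}^{v-1}\frac1r.
\]
Consequently, if $D(z^r)>\delta$ for all $u<r<v$, then
\[
D(z^v)\leq D(z^u)+3\delta-\frac c2\sum_{r=u+1}^{v-1}\frac1r.
\]
Since $D\geq0$ and the harmonic series diverges, $D(z^u)\leq\delta$ for some $u\geq r_0$. For any later $v$, apply the last inequality with the last such $u$ before $v$. This gives $D(z^v)\leq4\delta$. As $\delta$ was arbitrary, $z^r\to z^*$.
\end{proof}

\begin{coro}
Almost surely, if there are $o(r)$ interventions, then the normalized approval scores converge to $q^*$ and the average ballot size converges to $\lambda(\p)$. If $z^*$ has a unique largest coordinate, approval voting eventually elects that alternative in every round.
\end{coro}

\section{Fairness of the Limit}\label{sec:fair}

Uniform shuffling also produces a limit that no planner has chosen. What distinguishes proportional presentation is the quality of its limit.

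\subsection{Fairness on Every Profile}

\begin{lemma}\label{lem:e}
For all covering vectors $z,v$ and every voter $i$,
\[
\ip{z}{f_i(z)}\leq\ip{z}{f_i(v)}+\frac1e\ip{v}{f_i(z)}.
\]
\end{lemma}

\begin{proof}
Let $\Phi(\rho)=\ln\rho+1/\rho-1$ for $\rho>0$. Then $\Phi\geq0$, $\Phi(1)=0$, and $\Phi'\leq1/4<1/e$. We claim that for all $\rho,\rho'>0$ and $\max(0,1-\rho/\rho')\leq h\leq1$,
\begin{equation}\label{eq:potential}
h+\Phi(\rho)-\Phi(\rho')\leq\frac h\rho+\frac{\rho-(1-h)\rho'}{e}.
\end{equation}
Both sides are affine in $h$, so it suffices to check the endpoints. For $h=1$, the claim follows from $\ln\rho\leq\rho/e$ and $\Phi(\rho')\geq0$. For $h=0$ and $\rho\geq\rho'$, it follows from $\Phi'<1/e$. For $h=1-\rho/\rho'$, it reduces to $\ln(\rho/\rho')\leq\rho/\rho'-1$.

Now put $h_k=z_k/Z_k$, $\rho_k=V_k/Z_k$, and $\rho_0=1$. Then $z_k/V_k=h_k/\rho_k$ and $v_k/Z_k=\rho_k-(1-h_k)\rho_{k-1}\geq0$. So~\eqref{eq:potential} applies to $(h_k,\rho_k,\rho_{k-1})$. Summing over $k$, the terms in $\Phi$ telescope to $\Phi(\rho_{t_i})\geq0$, and the lemma follows.
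\end{proof}

\begin{teo}\label{thm:instance}
For every profile $\p$,
\[
\PF(q^*,\p)=\lambda(\p)\leq\frac4e\,\OPT(\p).
\]
\end{teo}

\begin{proof}
The equality follows from Lemma~\ref{lem:pf}, since $\max_xg_x(z^*)=1$. Take $v$ with $g(v)\leq\one$ and $|v|=\OPT(\p)$. Applying Lemma~\ref{lem:e} to $z^*$ and $2v$, and averaging over the voters, we get
\[
\lambda(\p)=\ip{z^*}{g(z^*)}\leq\frac12\ip{z^*}{g(v)}+\frac2e\ip{v}{g(z^*)}\leq\frac{\lambda(\p)}2+\frac2e\OPT(\p).\qedhere
\]
\end{proof}

Thus an observer who sees only the ballots learns the exact fairness factor of the limit, by counting the average number of approvals. In Example~\ref{ex:districts} this factor is $1.9$, against about $8.9$ under uniform shuffling.

\subsection{Exact Optimality in the Worst Case}

In this subsection, a profile may have any positive number of voters and any non-empty subset of $X$ as its set of alternatives. The results above hold for such profiles too.

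\begin{defn}
A domain $\mathcal C$ of profiles is \textbf{closed} if it is preserved by removing voters, by duplicating voters, and by deleting alternatives, provided that some voter remains and every voter keeps an acceptable alternative.
\end{defn}

The domain of all profiles is closed. So are the domains of tolerant profiles, of single-peaked profiles, of single-crossing profiles, and of profiles in which each voter accepts at most $k$ alternatives.

Call a nonzero vector $z\geq0$ \emph{sustainable} for $\p$ if $g_x(z)\geq1$ whenever $z(x)>0$. The equilibrium is sustainable. This condition is the reverse of the constraint that defines $\OPT$. The next lemma shows that it nevertheless yields lower bounds on $\OPT$, once the voters are reweighted.

\begin{lemma}\label{lem:reflect}
Let $\mathcal C$ be closed and let $z$ be sustainable for some $\p\in\mathcal C$. Then $\sup_{\p'\in\mathcal C}\OPT(\p')\geq|z|$.
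\end{lemma}

\begin{proof}
For a probability distribution $\mu$ on $N$, let $g^\mu=\sum_{i:\mu_i>0}\mu_if_i$. Consider all pairs $(\mu,y)$ such that $y\geq0$ and $g^\mu_x(y)\geq1$ whenever $y(x)>0$. They form a bounded set, because $g^\mu_x(y)\leq1/y(x)$. The set is closed, because $g_x^\mu(y)$ is continuous in $(\mu,y)$ wherever $y(x)>0$. Choose a pair that maximizes $|y|$, and let $Y$ be the support of $y$. Note that $|y|\geq|z|>0$.

Every voter $i$ with $\mu_i>0$ accepts some alternative in $Y$. Otherwise $\mu_i<1$, and removing $i$ and renormalizing $\mu$ would multiply $g^\mu$ by $1/(1-\mu_i)$ on $Y$. We could then scale $y$ up, contradicting maximality.

We claim that $|v|\geq|y|$ for every $v\geq0$ supported in $Y$ with $g^\mu_x(v)\leq1$ for all $x\in Y$. Suppose that $|v|<|y|$. We move from $y$ \emph{away} from $v$, and put $y'=y+\theta(y-v)$. For small $\theta>0$, the vector $y'$ is non-negative with support $Y$, and $|y'|>|y|$. Since $y=(y'+\theta v)/(1+\theta)$, convexity gives, for all $x\in Y$,
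\[
1\leq g^\mu_x(y)\leq\frac{g^\mu_x(y')+\theta}{1+\theta}.
\]
So $g^\mu_x(y')\geq1$ on $Y$. This contradicts maximality and proves the claim.

Finally, let $0<\varepsilon<1$, and take a rational distribution $\mu'\geq(1-\varepsilon)\mu$ with the same support as $\mu$. Let $\p'\in\mathcal C$ be the profile over $Y$ in which the voters appear with frequencies $\mu'$. If $g_x^{\mu'}(v)\leq1$ on $Y$, then the claim applies to $v/(1-\varepsilon)$. By Lemma~\ref{lem:pf}, $\OPT(\p')\geq(1-\varepsilon)|y|\geq(1-\varepsilon)|z|$.
\end{proof}

\begin{teo}\label{thm:exact}
For every closed domain $\mathcal C$,
\[
\sup_{\p\in\mathcal C}\PF(q^*(\p),\p)=\sup_{\p\in\mathcal C}\OPT(\p).
\]
\end{teo}

\begin{proof}
The left-hand side is at least the right-hand side by definition. Conversely, for each $\p\in\mathcal C$ the equilibrium is sustainable and $\PF(q^*,\p)=|z^*|$, so Lemma~\ref{lem:reflect} applies.
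\end{proof}

Hence a designer who could remove the bias, collect complete rankings, and tailor her rule to the domain would have the same worst-case guarantee as proportional presentation.

\subsection{The Optimal Guarantee}

Let $\alpha_m$ be the supremum of $\OPT(\p)$ over all tolerant profiles over $X$. This is the best guarantee of any rule with ranked ballots, which \citet{EKPS2024} show to be $\Theta(\log m)$.

\begin{teo}\label{thm:value}
For every $m>2$, the supremum of $\lambda(\p)$ over all profiles over $X$ equals $\alpha_m$, and
\[
\ln m+\ln\ln m-7\ \leq\ \alpha_m\ \leq\ \ln m+\ln\ln m+4.
\]
\end{teo}

\begin{proof}
Take a profile over a subset of $X$, append the missing alternatives at the bottom of all rankings, and make all voters tolerant. By Lemma~\ref{lem:pf}, this does not decrease $\OPT$. So $\alpha_m$ is also the supremum of $\OPT$ over the closed domain of all profiles. Theorem~\ref{thm:exact} gives the first claim, and Lemma~\ref{lem:reflect} gives $\alpha_m\geq|z|$ for every sustainable vector $z$ of every profile. Write $L=\ln m>1$.

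(upper bound) Let $z=z^*$ and $\lambda=|z|\geq1$. The alternatives with $z(x)<1/m$ have total weight at most $1$. Since $z(x)=z(x)g_x(z)$, the total weight of the others is the average over the voters of
\[
\sum_{k:\,z_k\geq1/m}\frac{z_k}{Z_k}.
\]
The first term of this sum is at most $1$, and each later term is at most $\ln(Z_k/Z_{k-1})$. So the sum is at most $1+\ln(m\lambda)$, and $\lambda-\ln\lambda\leq L+2$. The function $y-\ln y$ increases on $[1,\infty)$. At $y=L+\ln L+4$ it exceeds $L+2$, because $y/L<6<e^2$. Hence $\lambda\leq L+\ln L+4$.

(lower bound) In the tolerant profile containing each ranking once, the uniform vector of total weight $\sum_{k\leq m}1/k\geq L$ is sustainable. This suffices if $L\leq10$, so assume $L>10$. Let $u=8/m$, and choose an integer $J$ with $L\leq4^J<4L$. Then $4^Ju<32L/m<1/2$. For $1\leq j\leq J$, put
\[
y_j=2^{j-1}u,\qquad k_j=3\cdot2^{j-1},\qquad b_j=\sum_{k=1}^{k_j}\frac1{2^{j-1}+k},\qquad n_j=\Bigl\lfloor\frac{b_j}{y_j}\Bigr\rfloor.
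\]
Comparison with an integral gives $1/2<\ln4-3\cdot2^{-j-1}\leq b_j\leq\ln4$. Since $k_jy_j<4^Ju<1/2$, we have $k_j\leq n_j$. Also, $\sum_jn_j\leq2\ln4/u<m/2$.

Divide $X$ into levels. For $j\leq J$, level $j$ has $n_j$ alternatives, each of weight $y_j$. The last level has the remaining $n_*\geq m/2$ alternatives, each of weight $y_*=(L-5)/n_*\leq2L/m$. Let $z$ be this vector of weights. Each voter lists $k_1$ alternatives of level $1$, then $k_2$ alternatives of level $2$, and so on up to level $J$, and then the entire last level. She accepts exactly the listed alternatives. The profile has one voter for each possible list.

The alternatives that a voter lists before level $j$ have weight $(4^{j-1}-1)u<2^{j-1}y_j$. By symmetry, every $x$ in level $j$ therefore satisfies
\[
g_x(z)\geq\frac1{n_j}\sum_{k=1}^{k_j}\frac1{(2^{j-1}+k)y_j}=\frac{b_j}{n_jy_j}\geq1.
\]
The alternatives listed before the last level have weight $P<32L/m$. So every $x$ in the last level satisfies
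\[
(L-5)\,g_x(z)=\sum_{k=1}^{n_*}\frac{y_*}{P+ky_*}\geq\ln\frac{L-5}{P+y_*}\geq\ln\frac m{68}\geq L-5.
\]
Thus $z$ is sustainable. Its total weight is at least
\[
L-5+\sum_{j=1}^J(b_j-y_j)\geq L-5+J\ln4-\frac32-2^Ju\geq L+\ln L-7.\qedhere
\]
\end{proof}

\subsection{Other Ways of Using the Scores}

A platform could instead draw the orders with weights $w^r(x)=s^r(x)^\beta$. The case $\beta=0$ is uniform shuffling, and large $\beta$ approximates sorting by popularity. To compare these options, let $\p^{n,k}$ be the profile in which each of $n$ voters ranks $k$ local projects of her own, then a common project $x$, and accepts nothing else. It has $m=nk+1$ alternatives.

\begin{propi}\label{prop:power}
Suppose that the orders are drawn with exponent $\beta$ and the planner never intervenes.
\begin{itemize}
\item[$(i)$] Let $0\leq\beta<1$, $n\geq2$, and $k=\lceil n^{1/(1-\beta)}\rceil$. Then $\OPT(\p^{n,k})\leq2$. However, for every seed, almost surely
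\[
\liminf_r\PF(s^r/|s^r|,\p^{n,k})\geq n/2=\Omega\bigl(m^{(1-\beta)/(2-\beta)}\bigr).
\]
\item[$(ii)$] Let $\beta>1$ and $\varepsilon>0$, and consider $\p^{3,1}$. Under one seed, $x$ is never approved with probability at least $1-\varepsilon$. Under another, $x$ is eventually the unique approval winner with probability at least $1-\varepsilon$.
\end{itemize}
\end{propi}

\begin{proof}
$(i)$ The vector with weight $1$ on $x$ and $1/n$ on each voter's favorite satisfies $g\leq\one$, so $\OPT\leq2$.

For any alternative $y$, the variables $a^{j+1}(y)/w^j(y)$ are non-negative and bounded. By~\eqref{eq:prob}, their conditional means are $g_y(w^j)\geq1/(n|w^j|)=\Omega(j^{-\beta})$, which have an infinite sum. For bounded non-negative adapted variables whose conditional means have an infinite sum, the ratio of the two partial sums tends to $1$ almost surely \citep{freedman1973}. Hence
\[
\sum_{j<r}g_y(w^j)\sim\sum_{j<r}\frac{a^{j+1}(y)}{s^j(y)^\beta}\sim\frac{s^r(y)^{1-\beta}}{1-\beta}.
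\]
For any choice of one local project $y_i$ per voter, we have $g_x\leq\sum_ig_{y_i}$. Let $M_i$ be the total score of the local projects of $i$ after round $r$, and let $M=\sum_iM_i$. Choosing each $y_i$ with the lowest score, and using concavity, we obtain
\[
s^r(x)^{1-\beta}\leq(1+o(1))\sum_i\Bigl(\frac{M_i}{k}\Bigr)^{1-\beta}\leq(1+o(1))\,n\Bigl(\frac M{nk}\Bigr)^{1-\beta}.
\]
By the choice of $k$, this gives $s^r(x)\leq(1+o(1))M/n$. By Lemma~\ref{lem:pf} and convexity, the fairness factor is at least $Mg_x(s^r)\geq M/(M/n+s^r(x))\geq(1-o(1))\,n/2$.

$(ii)$ First give seed $1$ to $x$ and seed $K$ to each local project. If $x$ has never been approved, a voter who has already voted $j$ times approves it with probability at most $(K+j)^{-\beta}$. So $x$ is ever approved with probability at most $3\sum_{j\geq0}(K+j)^{-\beta}$, which tends to $0$ as $K\to\infty$.

Next give seed $K$ to $x$ and seed $1$ to each local project. As long as $x$ has the highest score, every voter approves it with probability at least $1/2$. Each local project is approved with probability $1/3$ per round. Until it is lost, the lead of $x$ over each local project can thus be coupled to dominate a random walk that starts at $K-1$ and has drift $1/6$. As $K\to\infty$, the probability that all three walks stay non-negative forever tends to $1$. On this event the leads grow linearly, almost surely.
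\end{proof}

So $\beta=1$ is the only exponent that both neutralizes the seed and gives a subpolynomial fairness factor.

\section{One Ballot per Voter}\label{sec:finite}

So far, voters have been sampled indefinitely. We now return to a single election in which each of the $n$ voters sees one order and casts one ballot. Two modifications give a guarantee for this setting. Old approvals are discounted when orders are drawn, and the electorate is divided among polling stations. The outcome still depends only on the plain approval scores. The planner does not intervene in this section.

\begin{defn}\label{def:stations}
Fix an integer $B\geq2$ and put $\delta=1/B$, $\gamma=\delta/m$, and $\eta=\delta\gamma$. In \textbf{discounted proportional presentation}, the voters are put in a uniformly random sequence and cut into $B$ queues, whose sizes differ by at most one. Each queue is served at its own station. A station starts with $w^1=\gamma\one$ and shows its $j^{\text{th}}$ voter a $w^j$-order. If her ballot has indicator $a^j$, the station sets
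\[
w^{j+1}=(1-\eta)w^j+\eta(a^j+\gamma\one).
\]
The outcome is $v/|v|$, where $v(x)=\gamma+\mathit{app}(x)/n$ and $\mathit{app}(x)$ is the total number of approvals of $x$.
\end{defn}

\begin{teo}\label{thm:finite}
For every $0<\varepsilon<1$ there are constants $B$ and $C$, depending only on $\varepsilon$, such that the following holds. For every $m>2$ and every profile $\p$ with $n\geq Cm\ln m$ voters, the outcome of discounted proportional presentation has fairness factor at most $(1+\varepsilon)\lambda(\p)$ with probability at least $1-\varepsilon$.
\end{teo}

The first step of the proof is a multiplicative-weights argument with importance weighting, as in \citet{auer2002}.

\begin{proof}
Let $B$ be large, let $\ell=\ln(m/\delta)$, and assume $n\geq8m\ell/\delta^4$. All constants in $O(\cdot)$ are absolute. Let $N_b$ be the set of voters at station $b$, and let $T=|N_b|$ when the station is clear. Then $(1-\delta)\delta n\leq T\leq\delta n+1$ and $\eta T\geq4\ell/\delta$.

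At every station, $\gamma\leq w^j(x)\leq1+\gamma$. Let $\bar w_b$ be the average of $w^1,\dots,w^T$ at station $b$. Summing the update rule and using $w^{T+1}\geq w^1$ gives $\sum_{j\leq T}w^j\leq\sum_{j\leq T}(a^j+\gamma\one)$. Hence
\begin{equation}\label{eq:dominate}
v\geq\sum_b\frac{|N_b|}n\,\bar w_b\geq(1-\delta)\delta\sum_b\bar w_b.
\end{equation}
Given the history of station $b$ alone, its $j^{\text{th}}$ voter is uniform among the $n-j+1$ voters it has not served. Let $g^j$ be the average of $f_i$ over these voters, and let $g^{-b}=\frac1n\sum_{i\notin N_b}f_i$. On every path,
\begin{equation}\label{eq:sandwich}
g^{-b}\leq g^j\leq\frac{g}{1-\delta},\qquad\sum_bg^{-b}=(B-1)g.
\end{equation}

\textbf{Step 1: estimates at one station.} Let $Y_1,\dots,Y_T\in[0,1/\gamma]$ be adapted, with conditional means $\mu_j$. By convexity, the conditional mean of $e^{\pm\delta\gamma Y_j}$ is at most $\exp((e^{\pm\delta}-1)\gamma\mu_j)$. Markov's inequality then shows that each of the bounds
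\[
(1-\delta)\sum_j\mu_j\leq\sum_jY_j+\frac{2\ell}\eta,\qquad
\sum_jY_j\leq(1+\delta)\sum_j\mu_j+\frac{2\ell}\eta
\]
fails with probability at most $e^{-2\ell}=\delta^2/m^2$. Note that $2\ell/\eta\leq\delta T/2$. We apply the first bound, for each $x$, to $Y_j=a^j(x)/w^j(x)$, where $\mu_j=g^j_x(w^j)$ by~\eqref{eq:prob}. We apply the second to $Y_j=|a^j|$, where $\mu_j=\ip{w^j}{g^j(w^j)}$. All these bounds hold at all stations with probability at least $1-B(m+1)\delta^2/m^2\geq1-\delta$. We assume from now on that they do.

For $Y_j=a^j(x)/w^j(x)$, we have $w^{j+1}(x)\geq(1-\eta)(1+\eta Y_j)w^j(x)$ and $\eta Y_j\leq\delta$. Taking logarithms and summing,
\[
(1-\delta)\eta\sum_jY_j-\frac{\eta T}{1-\delta}\leq\ln\frac{1+\gamma}\gamma\leq2\ell.
\]
Therefore, at every station and for every $x$,
\begin{equation}\label{eq:regret}
\frac1T\sum_{j\leq T}g^j_x(w^j)\leq1+O(\delta).
\end{equation}

\textbf{Step 2: each voter is protected by the other stations.} By convexity, \eqref{eq:sandwich}, and~\eqref{eq:regret}, we have $g_x^{-b}(\bar w_b)\leq1+O(\delta)$. Fix a voter $i$. By~\eqref{eq:dominate}, $v$ is at least $(1-\delta)^2$ times the average of $\bar w_b$ over the $B-1$ stations that did not serve her. So
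\[
f_{i,x}(v)\leq\frac1{(1-\delta)^2(B-1)}\sum_{b:\,i\notin N_b}f_{i,x}(\bar w_b).
\]
Averaging over $i$ gives
\begin{equation}\label{eq:gv}
g_x(v)\leq\frac1{(1-\delta)^2(B-1)}\sum_bg^{-b}_x(\bar w_b)\leq1+O(\delta).
\end{equation}

\textbf{Step 3: the ballots are short.} Write $\lambda=\lambda(\p)$ and $c=1+\sqrt\delta$. Lemma~\ref{lem:mono}, applied to $w^j$ and $cz^*$, yields
\begin{equation}\label{eq:four}
\ip{w^j}{g^j(w^j)}+\ip{z^*}{g^j(z^*)}\leq\frac1c\ip{w^j}{g^j(z^*)}+c\ip{z^*}{g^j(w^j)}.
\end{equation}
Let $\avg$ denote the average over all $n$ pairs of a station and a position in its queue. We bound the four terms in turn.
\begin{itemize}
\item Since $|v|=\avg|a^j|+\delta\geq1$, the second bound of Step~1 gives $\avg\ip{w^j}{g^j(w^j)}\geq(1-O(\delta))|v|$.
\item By~\eqref{eq:sandwich}, $\avg\ip{z^*}{g^j(z^*)}\geq(1-\delta)\delta\sum_b\ip{z^*}{g^{-b}(z^*)}=(1-\delta)^2\lambda$.
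\item By~\eqref{eq:dominate}, \eqref{eq:sandwich}, and $g(z^*)\leq\one$, we have $\avg\ip{w^j}{g^j(z^*)}\leq|v|/(1-\delta)$.
\item By~\eqref{eq:regret}, $\avg\ip{z^*}{g^j(w^j)}\leq(1+O(\delta))\lambda$.
\end{itemize}
Thus~\eqref{eq:four} implies $(1-1/c-O(\delta))|v|\leq(c-1+O(\delta))\lambda$. Both $1-1/c$ and $c-1$ equal $\sqrt\delta+O(\delta)$, so $|v|\leq(1+O(\sqrt\delta))\lambda$ for large $B$.

By~\eqref{eq:gv} and Lemma~\ref{lem:pf}, the outcome has fairness factor at most $(1+O(\sqrt\delta))\lambda$. Taking $B$ to be a large multiple of $\lceil\varepsilon^{-2}\rceil$ completes the proof, since $\ell\leq(1+\ln B)\ln m$.
\end{proof}

Hence the guarantees of Theorems~\ref{thm:instance}, \ref{thm:exact}, and~\ref{thm:value} carry over, up to a factor $1+\varepsilon$ and with probability $1-\varepsilon$, to electorates that are only slightly larger than the set of alternatives. Our constant $C$ is large, of order $\varepsilon^{-8}\log(2/\varepsilon)$, and we have not tried to optimize it. Table~\ref{tab:summary} collects the results.

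\begin{table}[ht]
\centering
\small
\begin{tabular}{@{}p{0.33\textwidth}p{0.62\textwidth}@{}}
\toprule
\textbf{Presentation orders}&\textbf{Result}\\
\midrule
Weights $s^\beta$, $0\leq\beta<1$&Polynomially unfair on some profiles (Prop.~\ref{prop:power})\\
\addlinespace
Weights $s$&Unique limit despite $o(r)$ interventions (Thm.~\ref{thm:conv}); within $4/e$ of optimal on every profile (Thm.~\ref{thm:instance}); worst-case optimal on closed domains (Thm.~\ref{thm:exact})\\
\addlinespace
Weights $s^\beta$, $\beta>1$&The seed can decide the winner (Prop.~\ref{prop:power})\\
\addlinespace
Discounted, one ballot each, no interventions&Factor at most $(1+\varepsilon)\lambda(\p)$ with probability $1-\varepsilon$, if $n\geq C(\varepsilon)m\ln m$ (Thm.~\ref{thm:finite})\\
\bottomrule
\end{tabular}
\caption{Consequences of different ways of drawing the orders.}
\label{tab:summary}
\end{table}

\section{Conclusion}\label{sec:conc}

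No non-constant approval-based rule can ignore the presentation order of anchored voters. We have shown that the orders can instead be generated by the ballots themselves. In the limit, the resulting scores depend only on intrinsic preferences, and they divide a budget with the best worst-case proportional fairness that complete rankings would allow.

Some questions remain. We give no rate of convergence for the undiscounted procedure, and our finite guarantee does not allow the planner to intervene. A result that combines both features would be useful in practice. We also do not know the best constant in Theorem~\ref{thm:instance}. Finally, we have assumed sincere voters who follow the anchoring mechanism exactly, and a divisible budget. Voters with weaker or heterogeneous biases, and indivisible projects with different costs, are natural next cases.

\begin{thebibliography}{99}
\bibitem[Freedman(1973)]{freedman1973}
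Freedman, D. (1973). Another note on the Borel--Cantelli lemma and the strong law, with the Poisson approximation as a by-product. \emph{Annals of Probability}, 1(6).
\end{thebibliography}

\end{document}
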